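# The uniformity principle for multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multistage stochastic programs with random data in a box, compact convex decision sets, and a nonnegative lower semicontinuous loss that is jointly quasi-convex in the data and the decisions. Each random parameter, given the past, is assumed only to be unimodal with mean at the center of its range. We show that the uniform distribution is then the worst case up to the sharp factor 2, for any number of stages. The bound is achieved by averaging two coupled copies of the policy that is optimal for the uniform distribution. That optimal policy itself can be unsafe. For every $\varepsilon>0$ there is a convex symmetric target which it misses with probability at most $\varepsilon$ under the uniform distribution, and at least $1-\varepsilon$ under the uniform distribution on a smaller concentric box. For every closed convex target and every $\delta>0$ we give a policy whose failure probability is at most $1+\delta$ times the uniform optimum under the uniform distribution, and at most $2+4/\delta$ times that optimum over the whole family.

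**Key words.** Min-max Stochastic Programming – Multistage Programs – Ambiguous Chance Constraints – Unimodality – Uniformity Principle

## 1. Introduction

Let $W=(W_1,\dots,W_T)$ be a random vector in $[-1,1]^T$ whose components are observed one at a time. Other boxes reduce to this one by an affine change of variables. A decision $x_0\in X_0$ is made at the start, and a decision $x_t\in X_t$ is made after $W_t$ is observed. The sets $X_t$ are nonempty, compact, convex and finite dimensional. They may be singletons, so several observations can occur between two decisions.

We denote by $H_t$ the set of histories $h_t=(x_0,w_1,x_1,\dots,w_t,x_t)$, and put $H:=H_T$. A *policy* $\pi$ specifies each $x_t$ as a Borel function of $(w_1,\dots,w_t)$, and so generates a history $h^\pi(w)\in H$. Given a loss $\ell:H\to[0,+\infty]$ and a family $\mathcal P$ of distributions of $W$, we study the problem

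$$\operatorname*{Min}_{\pi}\ \sup_{P\in\mathcal P}\ \mathbb E_P\big[\ell(h^\pi(W))\big]. \tag{1}$$

Its optimal value is denoted by $\vartheta(\ell,\mathcal P)$, or by $\vartheta(\ell,P)$ if $\mathcal P=\{P\}$. The main example is $\ell_S:=\mathbb 1_{H\setminus S}$, where the *target* $S\subset H$ is closed and convex. The expected loss is then the *failure probability* of the policy. This covers joint linear chance constraints with random right-hand sides, and the problem of keeping a linear system with additive noise in a convex tube [17].

Let $\mu$ be the uniform distribution on $[-1,1]^T$, and let $\mu_z$ be the uniform distribution on $\times_{t=1}^T[-z_t,z_t]$, $z\in(0,1]^T$. Suppose first that there are no decisions. The Uniformity Principle of Barmish and Lagoa [1] states that, among distributions on the cube with independent, even, unimodal components, $\mu$ gives the least probability to every convex symmetric set. Shapiro [16] extended it to bounded even quasi-concave objectives, and to all componentwise products $W=UZ$ with $U\sim\mu$ independent of $Z\in[0,1]^T$.

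Related comparisons for symmetric sets are given in [8] and [2, Chapter 4], and departures from symmetry are studied in [7, 10]. A factor 2 appears in Lévy's inequality and in the contraction principle for independent symmetric variables [11, Chapters 2 and 4]. For convex losses one can use the convex order, as in [14].

The principle concerns a fixed convex set of data. In a multistage program, the set $\{w:h^\pi(w)\in S\}$ on which a nonlinear policy succeeds is generally not convex, even when $S$ is. Distributionally robust problems of this kind can be formulated as dynamic games (e.g., [18]). We ask whether it is enough to solve the ordinary program with the uniform distribution.

Recall that a distribution on the line is *unimodal* if its distribution function is convex to the left of some point and concave to the right of it. An atom at that point is allowed. We denote by $\mathcal P_0$ the family of all distributions on $[-1,1]^T$ such that, for every $t$, the conditional distribution of $W_t$ given $W_1,\dots,W_{t-1}$ is almost surely unimodal with mean zero. These conditional distributions may be skewed, their modes are unknown, and they may react to the past. Mixtures of centered uniform distributions are even and unimodal, so $\mathcal P_0$ contains the families of [1] and [16] just described.

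We prove three theorems.

- **The optimal value is robust** (Theorem 1). For every nonnegative, lower semicontinuous, quasi-convex $\ell$ we have $\vartheta(\ell,\mathcal P_0)\le2\vartheta(\ell,\mu)$. The constant is sharp, and no symmetry is needed. One policy, built from the cost-to-go functions for $\mu$, achieves the bound for all $P\in\mathcal P_0$.
- **Robustness costs little under $\mu$** (Theorem 2). For a closed convex target, an increase of the failure probability under $\mu$ by a factor $1+\delta$ buys a worst-case factor $2+4/\delta$.
- **The optimal policy need not be robust** (Theorem 3). There are convex symmetric targets for which every policy optimal for $\mu$ fails with probability near 0 under $\mu$, and with probability near 1 under some $\mu_z$. This happens under the symmetry and independence assumptions of [1].

Our starting point is the following result of Mao, Wang and Wang [13].

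> **(M)** Every unimodal distribution on $[-1,1]$ with mean zero is the distribution of $(U'+U'')/2$ for some pair of possibly dependent random variables $U',U''$, each uniform on $[-1,1]$.

For unimodal densities this is [13, Theorem 3.2]. The distributions so representable form a weakly closed set [13, Lemma 2.2]. An atom is therefore handled by replacing the variable $Y$ with $(1-\alpha)Y+\alpha U$, where $U$ is independent and uniform, and letting $\alpha\downarrow0$. The smoothed variable has a unimodal density by [6].

The idea of comparing a process with an average of two reference processes appears in Hajek's work on diffusions [4]. It is also used in a lemma of Song on Gaussian vectors (see [5, Lemma 2.3]). In (1) the policy does not know the distribution of the data, and hence does not know the coupling in (M). We replace that coupling by a one-dimensional minimization at each stage.

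## 2. Derivations

Let $f:H\to[0,+\infty]$ be lower semicontinuous. The dynamic programming equations for $f$ and $\mu$ are $V_T:=f$ and, for $t=T,\dots,1$ and $h\in H_{t-1}$,

$$Q_t(h,w):=\min_{x\in X_t}V_t(h,w,x),\qquad V_{t-1}(h):=\frac12\int_{-1}^1Q_t(h,w)\,dw. \tag{2}$$

By compactness and Fatou's lemma, these functions are lower semicontinuous. The minimizers in (2), and in (4) below, can be chosen as Borel functions of the parameters [3, Proposition 7.33]. We fix such choices and call the minimizers in (2) *Bellman decisions*.

As usual, $\vartheta(f,\mu)=\min_{X_0}V_0$. If $f$ is bounded, telescoping gives, for every policy,

$$\mathbb E_\mu[f(h^\pi(W))]=V_0(x_0)+\sum_{t=1}^T\mathbb E_\mu[\Delta_t],\qquad \Delta_t:=V_t(h_t)-Q_t(h_{t-1},w_t)\ge0. \tag{3}$$

We call the $\Delta_t$ the *gaps* of the history.

We now define the *averaged policy* associated with $f$. It keeps two auxiliary histories $h'_t$ and $h''_t$. Both start at a minimizer $x_0$ of $V_0$, which is also the actual initial decision. On observing $w_t$, the policy chooses a solution $(w'_t,w''_t)$ of

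$$\operatorname*{Min}_{w',w''\in[-1,1]}\big\{Q_t(h'_{t-1},w')+Q_t(h''_{t-1},w''):\ w'+w''=2w_t\big\}. \tag{4}$$

It extends the auxiliary histories by $w'_t,w''_t$ and by the corresponding Bellman decisions $x'_t,x''_t$. It then implements $x_t:=(x'_t+x''_t)/2\in X_t$. Thus the actual history is always $h_t=(h'_t+h''_t)/2$. Put

$$m_t:=\tfrac12\big[V_t(h'_t)+V_t(h''_t)\big].$$

**Proposition 1.** *Suppose that $\vartheta(f,\mu)$ is finite. Then, under every $P\in\mathcal P_0$, the sequence $m_0,\dots,m_T$ is a nonnegative supermartingale with $m_0=\vartheta(f,\mu)$.*

*Proof.* Condition on $W_1,\dots,W_{t-1}$, which determine $h'_{t-1}$ and $h''_{t-1}$. Let $m(w)$ be half the optimal value of (4) for $w_t=w$, so that $m_t=m(W_t)$. Apply (M) to the conditional distribution of $W_t$. The pair $(U',U'')$ is feasible in (4) for $w_t=(U'+U'')/2$. Hence the conditional expectation of $m_t$ is

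$$\mathbb E\Big[m\Big(\frac{U'+U''}{2}\Big)\Big]\le\tfrac12\,\mathbb E\big[Q_t(h'_{t-1},U')+Q_t(h''_{t-1},U'')\big]=m_{t-1}.\qquad\square$$

Recall that a function is *quasi-convex* if all its sublevel sets are convex.

**Theorem 1.** *Let $c,\ell:H\to[0,+\infty]$ be lower semicontinuous, with $c$ convex and $\ell$ quasi-convex. Then the averaged policy $\pi$ associated with $c+2\ell$ satisfies*

$$\sup_{P\in\mathcal P_0}\mathbb E_P\big[(c+\ell)(h^\pi(W))\big]\le\vartheta(c+2\ell,\mu). \tag{5}$$

*In particular,*

$$\vartheta(\ell,\mu)\le\vartheta(\ell,\mathcal P_0)\le2\,\vartheta(\ell,\mu). \tag{6}$$

*No constant smaller than 2 works in (6) for all $T$, even if there are no decisions and $\ell=\ell_S$ with $S$ convex and symmetric.*

*Proof.* Let $f:=c+2\ell$. We may assume that $\vartheta(f,\mu)<\infty$. Since $h_T$ is the midpoint of $h'_T$ and $h''_T$,

$$(c+\ell)(h_T)\le\tfrac12\big[c(h'_T)+c(h''_T)\big]+\max\{\ell(h'_T),\ell(h''_T)\}\le m_T.$$

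Proposition 1 gives (5). Taking $c=0$ and using $\mu\in\mathcal P_0$ gives (6).

For sharpness, fix $a>0$ and let $S:=\{w:|\sum_t w_t|\le a\sqrt{T/3}\}$. Let $U\sim\mu$. Put $W_t:=U_t$ up to and including the first time that $|U_1+\dots+U_t|>a\sqrt{T/3}$, and $W_t:=0$ afterwards. The distribution $P$ of $W$ belongs to $\mathcal P_0$. By Donsker's theorem, as $T\to\infty$,

$$\mu(W\notin S)\to\Pr(|B_1|>a),\qquad P(W\notin S)\to\Pr\Big(\max_{r\le1}|B_r|\ge a\Big),$$

where $B$ is a standard Brownian motion. The strong Markov property at the first visit to $\{-a,a\}$ gives

$$\Pr(|B_1|>a)\le\Big[\tfrac12+\Pr(B_1>2a)\Big]\Pr\Big(\max_{r\le1}|B_r|\ge a\Big).$$

Letting $a\to\infty$ shows that the constant in (6) is at least 2. $\square$

By (5), the convex part of the loss carries no factor. Closed convex constraints that must hold almost surely can be included by letting $c$ take the value $+\infty$. Taking $X_0=\{x_0\}$ and $\ell=\ell_S$ gives the following comparison of ambiguous and ordinary chance constraints.

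**Corollary 1.** *Let $S\subset H$ be closed and convex. For a given initial decision $x_0$, let $p(x_0)$ be the least failure probability under $\mu$. Let $\bar p(x_0)$ be the infimum, over policies, of the worst failure probability over $\mathcal P_0$. Then for every $\varepsilon\ge0$,*

$$\{x_0:p(x_0)\le\varepsilon/2\}\subset\{x_0:\bar p(x_0)\le\varepsilon\}\subset\{x_0:p(x_0)\le\varepsilon\}.$$

Theorem 1 allows the averaged policy to lose a factor 2 even when the data are uniform. For chance constraints, almost all of that loss can be avoided.

**Theorem 2.** *Let $S\subset H$ be closed and convex, let $\varepsilon:=\vartheta(\ell_S,\mu)$, and let $\delta>0$. Then there is a policy $\pi$ such that*

$$\mu\big(h^\pi(W)\notin S\big)\le(1+\delta)\,\varepsilon\qquad\text{and}\qquad\sup_{P\in\mathcal P_0}P\big(h^\pi(W)\notin S\big)\le\Big(2+\frac4\delta\Big)\varepsilon.$$

The proof needs a lemma, which rests on two classical facts.

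- *The Prékopa–Leindler inequality* [15]. If nonnegative Borel functions on $\mathbb R$ satisfy $\varphi((a+b)/2)\ge\sqrt{\varphi_1(a)\varphi_2(b)}$ for all $a,b$, then $\int\varphi\ge(\int\varphi_1\int\varphi_2)^{1/2}$.
- *F. Riesz's rising sun lemma* (see [9]). If the average of an integrable function $g$ over a bounded interval is at most $\alpha$, then there are at most countably many disjoint subintervals, on each of which $g$ has average exactly $\alpha$, and outside of which $g\le\alpha$ almost everywhere.

**Lemma 1.** *Let $0<\eta<1/2$ and $\theta:=(1-2\eta)/(1+2\eta)$. Let $F_1,F_2:[-1,1]\to[0,1]$ be lower semicontinuous, and suppose that $g:=(F_1+F_2)/2$ has average at most $2\eta$. Define*

$$m(w):=\min\frac{F_1(w')+F_2(w'')}{2},\qquad r(w):=\min\Big[1-\sqrt{(1-F_1(w'))(1-F_2(w''))}\Big],$$

*where both minima are over $w',w''\in[-1,1]$ with $w'+w''=2w$. Then*

$$\int_{-1}^1\big[m\,\mathbb 1_{\{m\le\eta\}}+\theta r\,\mathbb 1_{\{m>\eta\}}\big]\,dw\le\int_{-1}^1g\,dw. \tag{7}$$

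*Proof.* Let $a_1,a_2\in[0,1]$ have mean $a<1$. The geometric mean of $1-a_1$ and $1-a_2$ is at least their harmonic mean, which is at least $(1-2a)/(1-a)$. Therefore

$$1-\sqrt{(1-a_1)(1-a_2)}\le\frac{a}{1-a}. \tag{8}$$

Apply the rising sun lemma to $g$ with $\alpha=2\eta$. At almost every point outside the resulting intervals we have $g\le2\eta$. At such a point, the choice $w'=w''=w$ and (8) give $m\le g$ and $\theta r\le\theta g/(1-2\eta)\le g$. Thus the left integrand in (7) is at most $g$ there.

Now let $I$ be one of the intervals. Apply the Prékopa–Leindler inequality to $(1-r)\mathbb 1_I$, $(1-F_1)\mathbb 1_I$ and $(1-F_2)\mathbb 1_I$. Together with (8), it shows that the average of $r$ over $I$ is at most $2\eta/(1-2\eta)$.

The arithmetic-geometric mean inequality gives $m\le r$, so the left integrand in (7) is everywhere at most $\theta r+(1-\theta)\eta$. Its average over $I$ is therefore at most

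$$\frac{2\eta}{1+2\eta}+\frac{4\eta^2}{1+2\eta}=2\eta.$$

This is the average of $g$ over $I$, and (7) follows. $\square$

*Proof of Theorem 2.* Put $\eta:=\delta/(4+2\delta)$. Then $1/\eta=2+4/\delta$ and, in the notation of Lemma 1, $1/\theta=1+\delta$. If $\varepsilon>\eta$, the second asserted bound exceeds 1, and any policy optimal for $\mu$ will do. So assume that $\varepsilon\le\eta$.

Consider the averaged policy associated with $f=\ell_S$. Let $\tau$ be the first $t$ with $m_t>\eta$, and put $\tau:=\infty$ if there is none. Note that $m_t$ is known once $W_t$ is observed. The policy $\pi$ follows the averaged policy at stages $t<\tau$. At stages $t\ge\tau$ it takes Bellman decisions for the actual history.

If $\tau=\infty$, then $m_T<1/2$. Both auxiliary histories then lie in $S$, and so does their midpoint. By Proposition 1 and the maximal inequality for nonnegative supermartingales,

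$$P\big(h^\pi(W)\notin S\big)\le P(\tau\le T)\le\varepsilon/\eta,\qquad P\in\mathcal P_0.$$

It remains to consider $\mu$. The function $1-V_T=\mathbb 1_S$ is log-concave. Log-concavity is preserved by partial maximization over a convex set and, by Prékopa's theorem [15], by partial integration. Hence every $1-Q_t$ is log-concave. Define

$$Y_t:=m_t\mathbb 1_{\{\tau>t\}}+\theta\,Q_\tau(h_{\tau-1},W_\tau)\mathbb 1_{\{\tau\le t\}}.$$

On $\{\tau<t\}$ we have $Y_t=Y_{t-1}$. On $\{\tau\ge t\}$, condition on $W_1,\dots,W_{t-1}$ and take $F_1:=Q_t(h'_{t-1},\cdot)$ and $F_2:=Q_t(h''_{t-1},\cdot)$ in Lemma 1. The average of $g$ is $m_{t-1}\le\eta$, and $m_t=m(W_t)$. Since $h_{t-1}$ is the midpoint of the auxiliary histories, log-concavity gives $Q_t(h_{t-1},w)\le r(w)$. Thus (7) shows that $Y_t$ is a supermartingale under $\mu$.

On $\{\tau\le T\}$, the conditional failure probability under $\mu$ at time $\tau$ is $Q_\tau(h_{\tau-1},W_\tau)$. Consequently

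$$\theta\,\mu\big(h^\pi(W)\notin S\big)\le\mathbb E_\mu[Y_T]\le Y_0=\varepsilon.\qquad\square$$

The next theorem shows that the worst-case factor in Theorem 2 cannot stay bounded as $\delta\downarrow0$.

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ there exist a horizon $T$, decision sets $X_t$ each equal to $\{0\}$ or $[-1,1]$, a closed convex target $S=-S$, a vector $z\in(0,1]^T$ and a number $\delta>0$ such that:*

(i) *$\vartheta(\ell_S,\mu)\le\varepsilon$;*

(ii) *every policy whose failure probability under $\mu$ is at most $(1+\delta)\vartheta(\ell_S,\mu)$ has failure probability at least $1-\varepsilon$ under $\mu_z$.*

In the program constructed below, the policy is offered a long sequence of options. Uniform data make them almost unusable, so the policy evaluates each option as if it were the last. Small data leave them available. Each option raises a certain penalty slightly and adds variance to it. The policy accepts, because the probability of success is convex in the penalty over the relevant range. When the data stay small, the variance never appears and the increases accumulate.

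**Lemma 2.** *For every $s\in(0,1/10]$ there exist $\sigma\ge1$, a positive integer $n$, and a program with $X_0=\{0\}$, other decision sets $\{0\}$ or $[-1,1]$, and a closed convex symmetric target $S_1$, with the following properties. Denote the first random parameter by $u$.*

(i) *$\vartheta(\ell_{S_1},\mu)\le18s^2/\sigma$.*

(ii) *If a history has $u\ge1-s/(4\sigma)$, all other random parameters in $[-1/n,1/n]$, and all gaps for $f=\ell_{S_1}$ at most $1/n$, then it does not belong to $S_1$.*

*Proof. Step 1: the program.* Put

$$\gamma:=s^2/6,\qquad K:=\lceil1/(2\gamma)\rceil,\qquad N:=K^2,\qquad\kappa:=s/K,\qquad A:=sK/4.$$

Then $4\kappa A=s^2$, $A>\gamma$ and $KA/N=s/4$. The integer $n$ is chosen in Step 3.

First $u$ is observed. Then there are $K$ rounds. In round $k$, for $j=1,\dots,N$ in turn, a block $v_{kj}\in[-1,1]^n$ of random parameters is observed and a decision $y_{kj}\in[-1,1]$ is made. The round ends with the observation of a parameter $\xi_k$. After the last round, two parameters $\zeta_1,\zeta_2$ are observed.

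Write $\bar y_k:=N^{-1}\sum_jy_{kj}$ and

$$q(\xi,y):=\sum_{k=1}^K\Big[\kappa\xi_k^2+s\,\xi_k\bar y_k+A\bar y_k^2-\frac{2(A-\gamma)}{N^2}\sum_{j=1}^Nj\,y_{kj}\Big].$$

The first three terms in the bracket form a square, so $q$ is convex. Let $\sigma:=1+\max|q|$, the maximum being over all $\xi_k,y_{kj}\in[-1,1]$, and define the penalty

$$\psi(u,\xi,y):=2s-\sigma(1-u)+q(\xi,y).$$

None of these quantities depends on $n$. The target $S_1$ is defined by

$$|y_{kj}|+\|v_{kj}\|_\infty\le1\quad\text{for all }k,j, \tag{9}$$

$$1+\zeta_i\ge2\psi(u,\xi,y),\qquad1-\zeta_i\ge2\psi(-u,-\xi,-y),\qquad i=1,2. \tag{10}$$

It is closed, convex and symmetric.

If $u\ge0$, then $\psi(-u,-\xi,-y)<0$, so the second inequality in (10) holds automatically. The probability of (10) over uniform $\zeta_1,\zeta_2$ is then $G(\psi)$, where $G(a):=(1-a)^2$ on $[0,1]$, $G(a):=1$ for $a<0$, and $G(a):=0$ for $a>1$.

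The policy $y\equiv0$ satisfies (9) and gives $0\le q\le s$. For $u\ge0$, its conditional failure probability is at most $6s$, and is zero unless $1-u<3s/\sigma$. The case $u\le0$ is symmetric. This proves (i).

*Step 2: the limiting decision problem.* Fix $u\in[1-s/(4\sigma),1]$, so that $b:=2s-\sigma(1-u)$ lies in $[7s/4,2s]$. A round with all decisions equal to 1 and $\xi_k=0$ contributes to $q$ the amount

$$d:=\gamma-(A-\gamma)/N.$$

Fix $(k,j)$. Set all earlier decisions equal to 1, all later decisions equal to 0, and $\xi_1=\dots=\xi_{k-1}=0$. For $y_{kj}=x\in[-1,1]$, let $J(x):=\mathbb E[G(\psi)]$, where $\xi_k,\dots,\xi_K$ are independent and uniform. We claim that $x=1$ is the only maximizer of $J$.

With $\bar y(x):=(j-1+x)/N$ and $R:=\kappa\sum_{i\ge k}\xi_i^2\in[0,s]$, we have

$$\psi=\rho(x)+s\,\xi_k\bar y(x)+R,$$

where

$$\rho(x):=b+(k-1)d+A\bar y(x)^2-\frac{A-\gamma}{N^2}\big[j(j-1)+2jx\big].$$

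Direct calculation gives

$$\rho(1)=b+(k-1)d+\frac{\gamma j^2}{N^2}-\frac{(A-\gamma)j}{N^2},\qquad\rho'(1)=\frac{2\gamma j}{N^2}.$$

Hence

$$\frac{3s}{2}\le b-\frac{KA}{N}\le\rho(1)\le2s+K\gamma\le\frac12+2s+\gamma.$$

At $x=1$, therefore, $\psi$ takes its values in $[s/2,\ 1/2+4s+\gamma]\subset(0,1)$. The variables $\xi_k$ and $R$ are uncorrelated, so for $x$ near 1,

$$J(x)=\big(1-\rho(x)-\mathbb ER\big)^2+\frac{s^2}{3}\,\bar y(x)^2+\operatorname{Var}R.$$

Since $2s^2/3=4\gamma$, it follows that

$$J'(1)=\frac{4\gamma j}{N^2}\big(\rho(1)+\mathbb ER\big)>0.$$

Up to a constant factor, $J(x)$ is the volume of the section at $x$ of a compact convex set in the variables $(x,\xi_k,\dots,\xi_K,\zeta_1,\zeta_2)$. So $J$ is quasi-concave by the Brunn–Minkowski inequality (see [16, Lemma 1]). If $J(x)\ge J(1)$ for some $x<1$, then $J\ge J(1)$ on $[x,1]$, which contradicts $J'(1)>0$. This proves the claim.

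*Step 3: choice of $n$.* Suppose that (ii) fails for every $n$. For each $n$, choose a history in $S_1$ satisfying the hypotheses of (ii). Denote its first parameter by $u^n$ and its decisions by $y^n\in[-1,1]^{KN}$. Along a subsequence, $u^n\to u$ and $y^n\to y^*$. We show, in chronological order, that every $y^*_{kj}$ equals 1.

Suppose this holds for all decisions before $(k,j)$. Truncate the $n$-th history just before that decision and continue it with $y_{kj}=x$. Let $J_n(x)$ be the optimal conditional probability of success under $\mu$, that is, the corresponding value of $1-V_t$. Let $J_n^0(x)$ be the conditional expectation of $G(\psi)$ when all later decisions are 0.

The earlier constraints (9) hold, because the chosen history lies in $S_1$. If $x$ also satisfies (9), then

$$J_n^0(x)\le J_n(x)\le J_n^0(x)+\frac{C}{n+1}, \tag{11}$$

with $C$ independent of $n$. The lower bound holds because zero decisions always satisfy (9). For the upper bound, success requires each later decision to obey $|y_{k'j'}|\le1-\|v_{k'j'}\|_\infty$. The right side has expectation $1/(n+1)$, there are at most $KN$ such decisions, and $G\circ\psi$ is Lipschitz with a constant independent of $n$.

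By the induction hypothesis and Lipschitz continuity, $J_n^0$ converges uniformly to the function $J$ of Step 2. Both $y^n_{kj}$ and $1-1/n$ satisfy (9). The bound on the gap gives

$$J_n(y^n_{kj})\ge J_n(1-1/n)-1/n.$$

Using (11) and passing to the limit, we obtain $J(y^*_{kj})\ge J(1)$. By Step 2, $y^*_{kj}=1$.

Along the chosen histories, $\psi$ therefore converges to

$$b+Kd\ge\frac{7s}{4}+K\gamma-\frac{KA}{N}\ge\frac12+\frac{3s}{2}.$$

But $\zeta_1\to0$, so (10) is violated for large $n$. This contradiction proves (ii) for some $n$. $\square$

*Proof of Theorem 3.* Choose $s\in(0,1/10]$ with $36\sqrt s\le\varepsilon$ and $\exp(-1/(8\sqrt s))\le\varepsilon/2$. Run $L:=\lceil\sigma s^{-3/2}\rceil$ copies of the program of Lemma 2 one after another, and let $S:=S_1^L$. Let $T$ be the total number of random parameters. By Lemma 2(i),

$$\vartheta(\ell_S,\mu)\le18Ls^2/\sigma\le36\sqrt s\le\varepsilon.$$

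Let $p$ be the optimal success probability of one copy. By backward induction in (2), during copy $i$ the function $1-V_t$ is the product of three factors: the indicator that all earlier copies succeeded, the corresponding function for a single copy, and $p^{L-i}$. In particular $p^L=1-\vartheta(\ell_S,\mu)\ge1/2$. Thus, for a history in $S$, each gap computed within its own copy is at most twice the gap $\Delta_t$ of the whole program.

Put $z_t:=1$ for the $L$ parameters $u$, and $z_t:=1/n$ for all others. By Lemma 2(ii), $\mu_z$-almost surely a policy can succeed only if one of the following events occurs:

$$E_1:=\Big\{\sum_t\Delta_t>\frac1{2n}\Big\},\qquad E_2:=\Big\{u<1-\frac{s}{4\sigma}\text{ in every copy}\Big\}.$$

We have

$$\mu_z(E_2)=\Big(1-\frac{s}{8\sigma}\Big)^L\le\exp\Big(-\frac1{8\sqrt s}\Big)\le\frac\varepsilon2.$$

For a policy as in (ii), identity (3) gives $\sum_t\mathbb E_\mu[\Delta_t]\le\delta$. Since $\mu_z\le n^T\mu$, Markov's inequality gives $\mu_z(E_1)\le2n^{T+1}\delta$. Taking $\delta:=\varepsilon/(4n^{T+1})$ completes the proof. $\square$

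Theorem 3 concerns policies. We note finally that the exact principle fails for optimal values too, even for a symmetric target and a known distribution $\mu_z$. The example uses the fact that, in Blackwell's order, a narrower uniform error need not be more informative than a wider one (see [12]).

Let $T=3$, with one decision $x\in[-1,1]$ made after $W_1$. For $\Lambda>5$ put $\omega:=(\Lambda+5)w_1$ and $\phi:=\omega+\frac{3\pi}{2}w_2$, where $\pi$ now denotes the usual constant. Let

$$S:=\Big\{|\phi|\le\Lambda,\quad|w_3|\le1-\frac{2\phi^2+(x-\sin\phi)^2}{2\Lambda^2+4}\Big\}.$$

This set is symmetric. It is convex because the Hessian of $2\phi^2+(x-\sin\phi)^2$ is positive semidefinite for $|x|\le1$.

Take $z=(1,z_2,1)$ and put $\beta:=3\pi z_2/2$. The density of $\phi$ on $[-\Lambda,\Lambda]$ is a constant independent of $z_2$. The optimal success probability is therefore

$$c_0+c_1\int_{-\Lambda-5}^{\Lambda+5}\max_{|x|\le1}\mathbb E\big[(2x\sin\phi-x^2)\mathbb 1_{\{|\phi|\le\Lambda\}}\,\big|\,\omega\big]\,d\omega,$$

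where $c_0$ and $c_1>0$ do not depend on $z_2$. The integrand lies in $[0,1]$, and it equals $(\sin\omega\,\sin\beta/\beta)^2$ for $|\omega|\le\Lambda-5$. For $z_2=2/3$ the integral is at most 20, while for $z_2=1$ it tends to infinity with $\Lambda$. Hence $\vartheta(\ell_S,\mu_{(1,2/3,1)})>\vartheta(\ell_S,\mu)$ for large $\Lambda$.

Thus, for symmetric targets and the independent even unimodal distributions of [1], the best multistage constant lies in $(1,2]$. We have not determined it, nor whether the order $1/\delta$ in Theorem 2 is optimal.

## References

1. Barmish, B.R., Lagoa, C.M.: The uniform distribution: a rigorous justification for its use in robustness analysis. Math. Control Signals Systems **10**, 203–222 (1997)
2. Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: Robust Optimization. Princeton: Princeton University Press, 2009
3. Bertsekas, D.P., Shreve, S.E.: Stochastic Optimal Control: The Discrete Time Case. New York: Academic Press, 1978
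4. Hajek, B.: Mean stochastic comparison of diffusions. Z. Wahrsch. Verw. Gebiete **68**, 315–329 (1985)
5. Hua, D., Song, A., Tudose, S.: On Talagrand's convexity conjecture. arXiv:2605.10908 (2026)
6. Ibragimov, I.A.: On the composition of unimodal distributions. Theory Probab. Appl. **1**, 255–260 (1956)
7. Kan, Yu.S., Kibzun, A.I.: Sensitivity analysis of worst-case distribution for probability optimization problems. In: S.P. Uryasev (ed), Probabilistic Constrained Optimization. Kluwer, 2000
8. Kanter, M.: Unimodality and dominance for symmetric random vectors. Trans. Amer. Math. Soc. **229**, 65–85 (1977)
9. Korenovskyy, A.A., Lerner, A.K., Stokolos, A.M.: On a multidimensional form of F. Riesz's "rising sun" lemma. Proc. Amer. Math. Soc. **133**, 1437–1440 (2005)
10. Lagoa, C.M.: Probabilistic enhancement of classical robustness margins: a class of nonsymmetric distributions. IEEE Trans. Automat. Control **48**, 1990–1994 (2003)
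11. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Berlin: Springer, 1991
12. Lehmann, E.L.: Comparing location experiments. Ann. Statist. **16**, 521–533 (1988)
13. Mao, T., Wang, B., Wang, R.: Sums of standard uniform random variables. J. Appl. Probab. **56**, 918–936 (2019). Results are numbered as in arXiv:1811.11981
14. Nemirovski, A., Shapiro, A.: Convex approximations of chance constrained programs. SIAM J. Optim. **17**, 969–996 (2006)
15. Prékopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) **34**, 335–343 (1973)
16. Shapiro, A.: Worst-case distribution analysis of stochastic programs. Math. Program., Ser. B **107**, 91–96 (2006)
17. Vinod, A.P., Oishi, M.M.K.: Stochastic reachability of a target tube: theory and computation. arXiv:1810.05217 (2018)
18. Yang, I.: A dynamic game approach to distributionally robust safety specifications for stochastic systems. arXiv:1701.06260 (2017)
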